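\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Teaching Dimension of Convex Linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The teaching dimension of a target model is the size of the smallest training set that makes it the only output of a given learner. Liu and Zhu proved lower bounds on this quantity for linear learners with a quadratic regularizer. They gave constructions for three losses under the Euclidean regularizer, and left the exact value open for support vector machines and logistic regression with a bias term. We determine the teaching dimension for every convex loss that is bounded below and every positive semidefinite quadratic regularizer, with or without a bias, at every target with nonzero penalty. This settles both open cases. Our formula extends to every convex regularizer, where it is exact for all but countably many regularization coefficients and is never off by more than two. As consequences we obtain the teaching dimensions of the lasso, $\ell_1$-regularized logistic regression and the $1$-norm SVM.
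\end{abstract}

\section{Introduction}

Suppose that a teacher wants a known learning algorithm to return a particular model, and may make up any training set to this end. The least number of items that will do is the \emph{teaching dimension} \cite{GK,SM}. Liu and Zhu \cite{LZ} brought this notion to learners that minimize a regularized empirical risk. We begin with a small example that their results do not decide.

Let the learner be a support vector machine (SVM) on the real line with an unregularized bias and penalty $\frac\lambda2w^2$, where $\lambda=3$. Let the target be $(w^*,b^*)=(1,0)$. By \cite{LZ} the teaching dimension is $3$ or $4$. Every item carries a dual multiplier in $[0,1]$, and optimality in $w$ forces these multipliers to sum to at least $3$. Optimality in $b$ forces the two classes to carry equal totals. So each class needs two items, and the answer is $4$. Now replace the hinge loss by the logistic loss. For both $\lambda=0.7$ and $\lambda=0.8$ the known bounds are again $3$ and $4$. We will see that the answer is $3$ in the first case and $4$ in the second. Thus neither known bound is the right formula in general.

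This paper finds the right formula for the learners
\begin{equation}\label{eq:main}
\A(D):=\Argmin_{w\in\R^d,\ b}\ \underbrace{\sum_{i=1}^n\ell(x_i^\top w+b,\,y_i)+\lambda R(w)}_{=:f(w,b)},
\end{equation}
where the loss $\ell$ and the regularizer $R$ are convex. We put $\beta=0$ for the \emph{homogeneous} learner, in which $b$ is fixed at $0$, and $\beta=1$ for the \emph{inhomogeneous} learner, in which $b$ ranges over $\R$.

Theorem~\ref{thm:main} says that the teacher faces two obstacles. She needs enough items to single out the target in its level set of $R$, and enough items to balance the pull of the regularizer. The second requirement is a scalar problem about the loss. The same items can meet both requirements, so the teaching dimension is the larger of the two counts, apart from exceptional cases that never arise for quadratic regularizers. The main difficulty is to make the minimizer unique, without spending an extra item, when neither the loss nor the regularizer is strictly convex. Table~\ref{tab:main} lists some instances.

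\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{$R(w)=\frac12w^\top Aw$,\quad $\rho=2\lambda R(w^*)$}
&\multicolumn{2}{c|}{$R$ a seminorm,\quad $\rho=\lambda R(w^*)$}\\ \cline{2-5}
loss&homogeneous&inhomogeneous&homogeneous&inhomogeneous\\ \hline
regression&$k+1$&$k+2$&$\delta$&$\delta+1$\\ \hline
hinge&$(k+1)\vee\lceil\rho\rceil$&$(k+2)\vee2\lceil\rho/2\rceil$
&$\delta\vee(\lfloor\rho\rfloor+1)$&$(\delta+1)\vee(2\lfloor\rho/2\rfloor+2)$\\ \hline
logistic&$(k+1)\vee\lceil\rho/\tau\rceil$&$(k+2)\vee N_{\log}(\rho)$
&$\delta\vee\lceil\rho/\tau\rceil$&$(\delta+1)\vee N_{\log}(\rho)$\\ \hline
\end{tabular}
\caption{Exact teaching dimensions for every $\rho>0$. Here $\vee$ is the maximum, $k=\dim\ker A$, $\tau\approx0.2785$, and $N_{\log}$ is given in Corollary~\ref{cor:log}. The number $\delta$ is computed in section~\ref{sec:norm}. For the $\ell_1$ norm it is the number of nonzero coordinates of $w^*$.}
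\label{tab:main}
\end{table}

\section{Known Bounds and Their Limitations}\label{sec:known}

A training set is a finite multiset $D=\{(x_i,y_i)\}_{i=1}^n$ in $\R^d\times\Y$, where $\Y$ is any nonempty label set. We write $X$ for the matrix with rows $x_i^\top$. We call $D$ a \emph{teaching set} for $\theta^*=(w^*,b^*)$ if $\A(D)=\{\theta^*\}$; here $b^*=0$ when $\beta=0$. The teaching dimension $TD(\theta^*,\A)$ is the least size of a teaching set, or $\infty$ if there is none.

Throughout, each $\ell(\cdot,y):\R\to\R$ is convex and bounded below, $R:\R^d\to\R$ is convex, and $\lambda>0$. Unless we say otherwise, the target satisfies
\begin{equation}\label{eq:target}
R(w^*)>R(0).
\end{equation}
For the Euclidean regularizer this is the usual assumption $w^*\ne0$. We write $\partial_1\ell$ for the subdifferential in the first argument, and put
\[
\tau:=\sup\{gt:\ t\in\R,\ y\in\Y,\ -g\in\partial_1\ell(t,y)\}\in[0,\infty].
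\]
For the hinge loss $\tau=1$. For the logistic loss $\tau$ is the solution of $\tau e^\tau=1/e$.

Liu and Zhu \cite{LZ} treat $R(w)=\frac12\|w\|_A^2=\frac12w^\top Aw$ with $A$ positive semidefinite. Let $k=\dim\ker A$ and $\rho=\lambda\|w^*\|_A^2$. Their first lower bound is $k+1+\beta$. Their other two both equal $\lceil\rho/\tau\rceil$ and assume $k=0$; one is for $\beta=0$, and the other is for margin losses with $\beta=1$. For $A=I$ they match these bounds for ridge regression and for the homogeneous SVM and logistic regression. For the inhomogeneous SVM and logistic regression they prove
\begin{equation}\label{eq:old}
\lceil\rho/\tau\rceil\le TD(\theta^*,\A)\le2\lceil\rho/(2\tau)\rceil
\end{equation}
and ask for the exact value. Beyond this gap, their constructions are specific to each of the three losses, do not cover a general matrix $A$, and do not reach nonquadratic regularizers.

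\section{Main Results}

We first define one quantity for the loss and one for the regularizer.

An \emph{entry} is a triple $(t,y,g)$ with $-g\in\partial_1\ell(t,y)$. It records the score, label and multiplier of an item. A \emph{profile of size $n$} is a list of $n$ entries $(t_i,y_i,g_i)$ with $\beta\sum_ig_i=0$. Its \emph{load} is $\sum_ig_it_i$. For $\rho>0$ let
\[
N(\rho):=\min\{n:\ \text{some profile of size $n$ has load at least }\rho\},
\]
with $\min\emptyset=\infty$. This nondecreasing function depends only on $\ell$ and $\beta$.

For $s\in\partial R(w^*)$ put $\rho(s):=\lambda s^\top w^*$. By \eqref{eq:target}, $\rho(s)\ge\lambda(R(w^*)-R(0))>0$. Call a subspace $L\subseteq s^\perp$ \emph{isolating} if $R(w^*+v)>R(w^*)$ for all nonzero $v\in L$. Let
\[
\delta(s):=\min\{\codim L:\ L\subseteq s^\perp\text{ is isolating}\}\in\{1,\dots,d\},
\qquad \delta:=\min_{s\in\partial R(w^*)}\delta(s),
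\]
where codimension is taken in $\R^d$.

\begin{theorem}\label{thm:main}
Let
\[
T:=\min_{s\in\partial R(w^*)}\ \max\{\delta(s)+\beta,\ N(\rho(s))\}.
\]
Then $T\le TD(\theta^*,\A)\le T+1+\beta$. Moreover, $TD(\theta^*,\A)=T$ in each of the following cases.
\begin{enumerate}
\item[(a)] $R$ is strictly convex, or positively homogeneous of some degree $p>1$. This includes $\frac12\|w\|_A^2$ for every positive semidefinite $A$.
\item[(b)] No $\ell(\cdot,y)$ is affine with nonzero slope on an interval of positive length.
\item[(c)] $\lambda$ lies outside a countable set that depends only on $\ell$, $R$, $\beta$ and $w^*$.
\end{enumerate}
\end{theorem}

The exceptions in (c) do occur, and the value $T+1+\beta$ is attained; see section~\ref{sec:norm}. Section~\ref{sec:LB} proves the lower bound and section~\ref{sec:UB} builds the teaching sets. The remaining subsections evaluate the formula.

\subsection{A Lower Bound on $TD(\theta^*,\A)$}\label{sec:LB}

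The \emph{gap} of an entry $(t,y,g)$ is the nonnegative function
\[
\Delta(u):=\ell(t+u,y)-\ell(t,y)+gu .
\]
The next lemma is the standard Karush--Kuhn--Tucker (KKT) condition, together with the resulting description of all minimizers (cf.\ \cite{Man}). It does not use \eqref{eq:target}.

\begin{lemma}\label{lem:kkt}
Let $t_i=x_i^\top w^*+b^*$. Then $\theta^*$ minimizes $f$ if and only if there are $s\in\partial R(w^*)$ and $g\in\R^n$ such that $(t_i,y_i,g_i)_{i\le n}$ is a profile and $X^\top g=\lambda s$. In that case, for any parameter $(w^*+v,b^*+\eta)$, the vector $u=Xv+\eta\one$ satisfies $g^\top u=\lambda s^\top v$. This parameter is also a minimizer if and only if
\begin{equation}\label{eq:flat}
\Delta_i(u_i)=0\ \text{ for all } i\qquad\text{and}\qquad R(w^*+v)=R(w^*)+s^\top v .
\end{equation}
\end{lemma}

\begin{proof}
For finite convex functions, the subdifferential of a sum is the sum of the subdifferentials, and the chain rule holds for linear maps \cite[Theorems 23.8 and 23.9]{Roc}. So the first claim restates $0\in\partial f(\theta^*)$. Since $\eta=0$ or $g^\top\one=0$, we have $g^\top u=g^\top Xv=\lambda s^\top v$. Therefore
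\[
f(w^*+v,b^*+\eta)-f(\theta^*)=\sum_i\Delta_i(u_i)+\lambda\big[R(w^*+v)-R(w^*)-s^\top v\big],
\]
and every term on the right is nonnegative.
\end{proof}

\begin{theorem}\label{thm:LB}
$TD(\theta^*,\A)\ge T$.
\end{theorem}

\begin{proof}
Take a teaching set of size $n$, with $s$ and $g$ as in Lemma~\ref{lem:kkt}. Its profile has load $g^\top Xw^*+b^*g^\top\one=\rho(s)$. Hence $n\ge N(\rho(s))\ge1$.

Let $L=\ker X$ if $\beta=0$, and let $L=\{v:x_1^\top v=\dots=x_n^\top v\}$ if $\beta=1$. Then $\codim L\le n-\beta$. For $v\in L$ there is an $\eta$, equal to zero if $\beta=0$, with $Xv+\eta\one=0$. Lemma~\ref{lem:kkt} gives $s^\top v=0$. The parameter $(w^*+v,b^*+\eta)$ has the same scores as $\theta^*$, so uniqueness forces $R(w^*+v)>R(w^*)$ when $v\ne0$. Thus $L\subseteq s^\perp$ is isolating, and $n\ge\delta(s)+\beta$.
\end{proof}

\subsection{Teaching Sets That Match the Lower Bound}\label{sec:UB}

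To obtain uniqueness we must control where the gaps vanish. Call an entry with $g\ne0$
\begin{itemize}
\item \emph{one-sided} if $\Delta(u)=0$ and $u\ne0$ imply $gu<0$;
\item \emph{rigid} if $\Delta(u)=0$ implies $u=0$.
\end{itemize}
A profile is one-sided, or rigid, if all its entries are. For the hinge loss, $(1,1,g)$ is rigid when $0<g<1$, and is one-sided but not rigid when $g=1$. We show that any profile can be made one-sided at no cost in size.

The tool is to shrink multipliers. Let $e=(t,y,g)$ be an entry with $g\ne0$, and let $c\in(0,1]$. Among the minimizers $z$ of $\ell(z,y)+cgz$, let $t(c)$ be the one with the largest $gz$. Put
\[
e(c):=(t(c),y,cg),\qquad a(c):=g\,t(c).
\]

\begin{lemma}\label{lem:shrink}
The triple $e(c)$ is well defined and is a one-sided entry. It is rigid for all but countably many $c$. The function $a$ is nonincreasing and left-continuous on $(0,1]$. It satisfies $a(c)\ge gt$ and $\limsup_{c\downarrow0}c\,a(c)\le0$.
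\end{lemma}

\begin{proof}
Let $\Lambda(z)=\ell(z/g,y)$. This function is convex and bounded below, and $-1\in\partial\Lambda(gt)$. We must show that $\Lambda(z)+cz$ has a largest minimizer, which is then $a(c)$. The function tends to $+\infty$ as $z\to+\infty$, since $\Lambda$ is bounded below. If $c<1$ it also does so as $z\to-\infty$, since $\Lambda(z)\ge\Lambda(gt)-(z-gt)$. If $c=1$ then $gt$ is a minimizer. In all cases the set of minimizers is nonempty, closed and bounded above. So $a(c)$ exists and $a(1)\ge gt$.

The gap of $e(c)$ vanishes at $u$ exactly when $a(c)+gu$ is also a minimizer. Hence $e(c)$ is one-sided. If it is not rigid, then $\Lambda$ has slope $-c$ on an open interval. Such intervals are disjoint for different $c$, so there are only countably many such $c$.

For $c<c'$, adding the two optimality inequalities gives $(c'-c)(a(c')-a(c))\le0$. So $a$ is nonincreasing. If $c_j\uparrow c$, then $a(c_j)$ decreases to a limit that is at least $a(c)$. By continuity of $\Lambda$ this limit minimizes $\Lambda(z)+cz$, so it equals $a(c)$. Finally, for every $z$,
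\[
c\,a(c)\le\Lambda(z)+cz-\Lambda(a(c))\le\Lambda(z)-\inf\Lambda+cz .
\]
Let $c\downarrow0$ and then take the infimum over $z$.
\end{proof}

\begin{lemma}\label{lem:profile}
There is a countable set $E$, depending only on $\ell$ and $\beta$, such that the following hold for every $\rho>0$ and every integer $n\ge N(\rho)$.
\begin{enumerate}
\item[(i)] There is a one-sided profile of size $n$ and load exactly $\rho$.
\item[(ii)] If $\rho\notin E$, there is a rigid one.
\item[(iii)] $N(\epsilon)=1+\beta$ for all sufficiently small $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A shortest profile with load at least $\rho$ has no zero multiplier, since such an entry could be deleted. Replace one of its entries $e$ by two copies of $e(1/2)$. This preserves the sum of the multipliers, and it does not decrease the load because $a(1/2)\ge gt$. Repeating, we obtain a profile $P=(e_1,\dots,e_n)$ with nonzero multipliers and load at least $\rho$.

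For each $c\in(0,1]$, the list $(e_1(c),\dots,e_n(c))$ is a one-sided profile with load
\[
h_P(c)=c\sum_ia_i(c).
\]
By Lemma~\ref{lem:shrink}, $h_P(1)\ge\rho$ and $h_P(c)<\rho$ for small $c$. So $c^*:=\inf\{c:h_P(c)\ge\rho\}$ is positive. Left-continuity gives $h_P(c^*)\le\rho$. Choose $c_j\ge c^*$ with $c_j\to c^*$ and $h_P(c_j)\ge\rho$. Since each $a_i$ is nonincreasing,
\[
h_P(c^*)\ge(c^*/c_j)\,h_P(c_j)\ge(c^*/c_j)\,\rho\longrightarrow\rho .
\]
Hence $h_P(c^*)=\rho$.

(ii) For each $n$, consider the profiles of size $n$ with nonzero multipliers. Their loads form a set of real numbers, so we can fix a countable subfamily $\mathcal P_n$ such that each of these loads is at most the load of some member of $\mathcal P_n$. Let $E$ consist of the values $h_P(c)$ for which $P\in\bigcup_n\mathcal P_n$ and some $e_i(c)$ is not rigid. By Lemma~\ref{lem:shrink}, $E$ is countable. In the proof of (i) we may take $P\in\mathcal P_n$. If $\rho=h_P(c^*)\notin E$, then every $e_i(c^*)$ is rigid.

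(iii) A profile of size less than $1+\beta$ has load zero. So it suffices to find one of size $1+\beta$ with positive load. Start from any profile with positive load. If $\beta=0$, one of its entries has $g_it_i>0$.

If $\beta=1$, its multipliers take both signs. Choose $i$ with $t_i$ largest subject to $g_i>0$. The load equals $\sum_jg_j(t_j-t_i)$, and the terms with $g_j\ge0$ are nonpositive. So some $j$ has $g_j<0$ and $t_j<t_i$. Shrink these two entries so that their multipliers become $\gamma$ and $-\gamma$, where $\gamma=\min\{g_i,-g_j\}$. Since $a(c)\ge gt$, this does not decrease $t_i$ or increase $t_j$. The resulting pair is a profile with load at least $\gamma(t_i-t_j)>0$.
\end{proof}

We now turn a profile into a training set. Its behavior along $w^*$ is dictated by the profile, and its behavior on $s^\perp$ is used to secure uniqueness.

\begin{prop}\label{prop:lift}
Let $s\in\partial R(w^*)$, and let $(t_i,y_i,g_i)_{i\le n}$ be a profile of load $\rho(s)$ with $n\ge\delta(s)+\beta$. Suppose that the profile is rigid, or that it is one-sided and $R$ is as in Theorem~\ref{thm:main}(a). Then $\theta^*$ has a teaching set of size $n$.
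\end{prop}

\begin{proof}
Let $L\subseteq s^\perp$ be isolating with codimension $\delta(s)$, and let
\[
Z=\{u\in\R^n:\ g^\top u=0,\ \beta\one^\top u=0\}.
\]
Then $\dim Z\ge n-1-\beta\ge\delta(s)-1=\dim(s^\perp/L)$. So there is a linear map $M:s^\perp\to Z$ with kernel $L$. Since $s^\top w^*\ne0$, we have $\R^d=\R w^*\oplus s^\perp$. Define $X$ by
\begin{equation}\label{eq:construction}
Xw^*=t-b^*\one,\qquad Xv=Mv\quad\text{for }v\in s^\perp .
\end{equation}
The training set consists of the rows of $X$ with the labels $y_i$.

We first verify the KKT condition. The scores at $\theta^*$ are the $t_i$. The linear forms $g^\top X$ and $\lambda s^\top$ both vanish on $s^\perp$ and both equal $\rho(s)$ at $w^*$. Hence $X^\top g=\lambda s$, and $\theta^*$ is a minimizer.

Next let $(w^*+v,b^*+\eta)$ be any minimizer and put $u=Xv+\eta\one$, so that \eqref{eq:flat} holds. We claim that $u=0$. This is immediate if the profile is rigid.

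In the other case, \eqref{eq:flat} says that both $w^*$ and $w^*+v$ minimize $R(w)-s^\top w$. If $R$ is strictly convex, then $v=0$. If $R$ is homogeneous of degree $p>1$ and $w$ is any minimizer of $R(w)-s^\top w$, differentiating along the ray through $w$ gives $s^\top w=pR(w)$. The minimum value is thus $(1/p-1)s^\top w$, so $s^\top w$ is the same for all minimizers. Either way $s^\top v=0$, and so $\sum_ig_iu_i=0$. One-sidedness gives $g_iu_i<0$ whenever $u_i\ne0$. Hence $u=0$, as claimed.

Now $\lambda s^\top v=g^\top u=0$, so $v\in s^\perp$ and $Mv+\eta\one=0$. If $\beta=1$ then $Mv\perp\one$, so in both cases $\eta=0$ and $v\in L$. By \eqref{eq:flat}, $R(w^*+v)=R(w^*)$. Since $L$ is isolating, $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:LB}, only the upper bounds remain, and we may assume $T<\infty$. Let $s$ attain $T$ and write $\rho=\rho(s)$. Lemma~\ref{lem:profile}(i) gives a one-sided profile of size $T$ and load $\rho$. In case (a), Proposition~\ref{prop:lift} applies. In case (b) every entry with $g\ne0$ is rigid, so it applies again.

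For (c), choose a countable set $S\subseteq\partial R(w^*)$ such that for each $s\in\partial R(w^*)$ some $s'\in S$ has $\delta(s')=\delta(s)$ and $s'^\top w^*\le s^\top w^*$. This is possible because $\delta(\cdot)$ takes finitely many values and $s^\top w^*$ is a real number. The set $S$ does not depend on $\lambda$. Since $N$ is nondecreasing, $T$ is attained on $S$ for every $\lambda$. Only countably many $\lambda$ satisfy $\lambda s^\top w^*\in E$ for some $s\in S$. For all other $\lambda$, apply Lemma~\ref{lem:profile}(ii) and Proposition~\ref{prop:lift}.

In general, Lemma~\ref{lem:profile}(iii) lets us pick $\epsilon\in(0,\rho)$ with $N(\epsilon)=1+\beta$ and $\epsilon,\rho-\epsilon\notin E$. Join a rigid profile of size $T$ and load $\rho-\epsilon$ to a rigid profile of size $1+\beta$ and load $\epsilon$. Proposition~\ref{prop:lift} then gives a teaching set of size $T+1+\beta$.
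\end{proof}

The assumption that the loss is bounded below cannot be dropped. If $\ell(t,y)=-yt$ with $y=\pm1$, and $R=\frac12\|\cdot\|_A^2$ with $A$ singular, then $T$ is finite. But $f$ is affine along $\ker A$, so no target can be taught.

\subsection{The Teaching Dimension of Homogeneous Learners}\label{sec:hom}

In this subsection and the next, $R(w)=\frac12\|w\|_A^2$, $k=\dim\ker A$ and $\rho=\lambda\|w^*\|_A^2$. The only subgradient is $s=Aw^*$, and $\rho(s)=\rho$. For $v\in s^\perp$ we have $R(w^*+v)-R(w^*)=\frac12v^\top Av$. So $L\subseteq s^\perp$ is isolating exactly when $L\cap\ker A=\{0\}$. Since $\ker A\subseteq s^\perp$, we get $\delta=k+1$. Theorem~\ref{thm:main}(a) therefore gives, whenever $Aw^*\ne0$,
\begin{equation}\label{eq:quad}
TD(\theta^*,\A)=\max\{k+1+\beta,\ N(\rho)\}.
\end{equation}

\begin{cor}\label{cor:hom}
Let $\beta=0$ and $Aw^*\ne0$. With the convention $\rho/\infty=0$,
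\[
TD(\theta^*,\A)=
\begin{cases}
\max\{k+1,\ \lceil\rho/\tau\rceil\}&\text{if $\tau>0$ and the supremum defining $\tau$ is attained},\\
\max\{k+1,\ \lfloor\rho/\tau\rfloor+1\}&\text{if $\tau>0$ and it is not attained},\\
\infty&\text{if }\tau=0 .
\end{cases}
\]
\end{cor}

\begin{proof}
Any list of entries is a profile when $\beta=0$. So $n\ge N(\rho)$ exactly when some entry has $gt\ge\rho/n$. Apply \eqref{eq:quad}.
\end{proof}

The remaining targets can also be handled, so the homogeneous quadratic learner is settled at every target. If $Aw^*=0$ and $k=0$, the empty set teaches $w^*=0$. Otherwise we have the following.

\begin{prop}\label{prop:null}
Let $\beta=0$, $Aw^*=0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] Let $w^*=0$. The teaching dimension is $k$ if some $\ell(\cdot,y)$ has $0$ as its only minimizer. Failing that, it is $k+1$ if some $\ell(\cdot,y)$ is not affine on any neighborhood of $0$, and $\infty$ otherwise.
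\item[(ii)] Let $w^*\ne0$. The teaching dimension is $k$ if some $\ell(\cdot,y)$ has a unique minimizer and that minimizer is nonzero. Failing that, it is $k+1$ if $\tau>0$, and $\infty$ otherwise.
\end{enumerate}
\end{prop}

\begin{proof}
The regularizer vanishes on $V=\ker A$. So the matrix $X$ of a teaching set is injective on $V$, and $n\ge k$. If $n=k$, then $X$ maps $V$ onto $\R^k$. Each $t_i$ is then the only minimizer of $\ell(\cdot,y_i)$, and $t=Xw^*$ is zero exactly when $w^*$ is. So the conditions for the value $k$ are necessary.

If all the losses are affine near $0$, then so is $f$ on $V$, and $0$ cannot be its unique minimizer. If $\tau=0$, each loss is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then $0$ always minimizes $f$, and no $w^*\ne0$ can be taught.

For the constructions we choose $n$ entries and a $k$-dimensional subspace $H\subseteq g^\perp\subseteq\R^n$ containing $t$, with $t=0$ exactly when $w^*=0$. Let $X$ vanish on $V^\perp$ and map $V$ bijectively onto $H$, with $Xw^*=t$. Then $X^\top g=0=\lambda Aw^*$. The second condition in \eqref{eq:flat} now reads $v\in V$. So we have a teaching set provided that no nonzero $u\in H$ makes all the gaps vanish.

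For size $k$, take $k$ copies of $(t_0,y,0)$, where $t_0$ is the unique minimizer, and $H=\R^k$.

For size $k+1$ in (i), take $k+1$ copies of an entry $(0,y,g_0)$, where $\ell(\cdot,y)$ is not affine near $0$, and $H=\one^\perp$. A nonzero $u\in H$ has coordinates of both signs. If all its gaps vanished, the loss would be affine near $0$.

For size $k+1$ in (ii), Lemma~\ref{lem:profile}(ii) with $n=1$ gives a rigid entry $(t_0,y,g_0)$ with $g_0t_0>0$. Put $K=kg_0t_0$. Since $\ell(z,y)\ge\ell(t_0,y)-g_0(z-t_0)$, the convex function $\ell(z,y)-K\log|z|$ on the half-line $\{g_0z<0\}$ tends to $+\infty$ at both ends. A minimizer $t'$ gives an entry $(t',y,-K/t')$. Take $k$ copies of the rigid entry followed by this one. Then $g^\top t=0$, so we may take $H=g^\perp$. Vanishing gaps force $u_1=\dots=u_k=0$, and then $g^\top u=0$ forces $u_{k+1}=0$.
\end{proof}

\subsection{The Teaching Dimension of Inhomogeneous Learners}\label{sec:inh}

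Now let $\beta=1$, $\Y=\{-1,1\}$ and $\ell(t,y)=\psi(yt)$. For $n\ge2$ let $\kappa_n$ be the largest load of a profile of size $n$ with nonzero multipliers, and put $\kappa_1=0$. These maxima exist for the losses below, so $N(\rho)=\min\{n:\kappa_n\ge\rho\}$. By \eqref{eq:quad}, it remains to compute $\kappa_n$.

\begin{prop}\label{prop:cap}
Let $n\ge2$, $n_+=\lfloor n/2\rfloor$ and $n_-=\lceil n/2\rceil$. Then
\[
\kappa_n=
\begin{cases}
2n_+&\text{for the hinge loss }\psi(m)=\max(1-m,0),\\[2pt]
\displaystyle\max_{0<\sigma<n_+}\sigma\log\frac{(n_+-\sigma)(n_--\sigma)}{\sigma^2}&\text{for the logistic loss }\psi(m)=\log(1+e^{-m}),\\[8pt]
2n_+n_-/n&\text{for the squared hinge loss }\psi(m)=\max(1-m,0)^2,\\[2pt]
2\sqrt{n_+n_-}/e&\text{for the exponential loss }\psi(m)=e^{-m}.
\end{cases}
\]
\end{prop}

\begin{proof}
For an entry with $g\ne0$, put $\gamma=yg$ and $m=yt$. Then $-\gamma\in\partial\psi(m)$, $\gamma>0$ and $gt=\gamma m$. Let $\phi(\gamma)$ be the largest value of $\gamma m$ for a given $\gamma$. For the four losses, $\phi$ and its domain are
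\[
\gamma\ \text{ on }(0,1],\qquad
\gamma\log\frac{1-\gamma}{\gamma}\ \text{ on }(0,1),\qquad
\gamma-\frac{\gamma^2}2\ \text{ on }(0,\infty),\qquad
-\gamma\log\gamma\ \text{ on }(0,\infty).
\]
All four are concave; the second has $\phi''(\gamma)=-1/(\gamma(1-\gamma)^2)$.

Consider a profile with $q$ positive labels and $q'=n-q$ negative labels. The condition $\sum_ig_i=0$ says that the $\gamma_i$ have the same sum $\sigma>0$ in the two classes. By Jensen's inequality the load is at most $q\phi(\sigma/q)+q'\phi(\sigma/q')$. This value is attained by taking identical entries within each class. For the four losses it equals
\[
2\sigma,\qquad
\sigma\log\frac{qq'-n\sigma+\sigma^2}{\sigma^2},\qquad
2\sigma-\frac{n\sigma^2}{2qq'},\qquad
\sigma\log\frac{qq'}{\sigma^2}.
\]
Each expression is nondecreasing in $qq'$, and the allowed range of $\sigma$ does not shrink as $\min\{q,q'\}$ grows. So the split $(n_+,n_-)$ is optimal. The first, third and fourth expressions are largest at $\sigma=n_+$, $\sigma=2n_+n_-/n$ and $\sigma=\sqrt{n_+n_-}/e$, respectively. The second is positive for small $\sigma$, tends to $0$ as $\sigma\downarrow0$, and tends to $-\infty$ as $\sigma\uparrow n_+$. So its maximum is attained.
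\end{proof}

The next two corollaries, with $A=I$, answer the question of Liu and Zhu.

\begin{cor}\label{cor:svm}
For the inhomogeneous SVM and $Aw^*\ne0$,
\[
TD(\theta^*,\A)=\max\{k+2,\ 2\lceil\rho/2\rceil\}.
\]
In particular, the upper bound in \eqref{eq:old} is always exact for the SVM.
\end{cor}

\begin{proof}
The least $n$ with $2\lfloor n/2\rfloor\ge\rho$ is $2\lceil\rho/2\rceil$.
\end{proof}

\begin{cor}\label{cor:log}
For inhomogeneous logistic regression and $Aw^*\ne0$, we have $TD(\theta^*,\A)=\max\{k+2,N_{\log}(\rho)\}$. Here, with $\nu=\lceil\rho/\tau\rceil$,
\[
N_{\log}(\rho)=
\begin{cases}
\nu+1&\text{if $\nu$ is odd and }\rho>\kappa_\nu,\\
\nu&\text{otherwise.}
\end{cases}
\]
For odd $n$,
\begin{equation}\label{eq:window}
0<n\tau-\kappa_n=\frac{\tau(1+\tau)}{2n}+O(n^{-3}).
\end{equation}
\end{cor}

\begin{proof}
Since $\log(1/\tau)=1+\tau$, the function $\phi(\gamma)=\gamma\log\frac{1-\gamma}\gamma$ satisfies $\phi'(\gamma_0)=0$ and $\phi(\gamma_0)=\tau$ at $\gamma_0=\tau/(1+\tau)$. We always have $\kappa_n\le n\tau$. For even $n$ equality holds, by taking $\sigma=n\gamma_0/2$. This gives the formula for $N_{\log}$.

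For odd $n\ge3$, the substitution $\sigma=n\gamma/2$ gives
\[
\frac{\kappa_n}n=\max_{0<\gamma<1-1/n}\left[\phi(\gamma)+\frac\gamma2\log\Big(1-\frac1{n^2(1-\gamma)^2}\Big)\right]<\tau .
\]
Let $r(\gamma)=\gamma/(1-\gamma)^2$. This function is convex and $r(\gamma_0)=\tau(1+\tau)$. Taking $\gamma=\gamma_0$ shows that $\kappa_n/n\ge\tau-r(\gamma_0)/(2n^2)-O(n^{-4})$. Conversely, $\phi''\le-1$ and $\log(1-z)\le-z$. So the bracket is at most
\[
\tau-\frac{(\gamma-\gamma_0)^2}2-\frac{r(\gamma_0)+r'(\gamma_0)(\gamma-\gamma_0)}{2n^2}
\le\tau-\frac{r(\gamma_0)}{2n^2}+\frac{r'(\gamma_0)^2}{8n^4}.
\]
This proves \eqref{eq:window}.
\end{proof}

Thus for logistic regression the lower bound in \eqref{eq:old} fails exactly when $\rho$ lies in a window $(\kappa_n,n\tau]$ with $n$ odd. Every such window is nonempty, and for large $n$ its length is about $0.178/n$. For $n=3$ the endpoints are approximately $0.775$ and $0.835$, which explains the example in the introduction.

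With a bias, targets that violate \eqref{eq:target} behave quite differently. For logistic regression and $w^*=0$, optimality in $b$ says that $e^{b^*}$ is the ratio of the two class sizes. Such a target cannot be taught at all unless $e^{b^*}$ is rational.

\subsection{The Teaching Dimension of Norm-Regularized Learners}\label{sec:norm}

If $R$ is a seminorm, every $s\in\partial R(w^*)$ has $s^\top w^*=R(w^*)$. Hence $T=\max\{\delta+\beta,N(\rho)\}$ with $\rho=\lambda R(w^*)$. By Theorem~\ref{thm:main}(b), this is the teaching dimension for the logistic, squared hinge and exponential losses. The hinge loss and the usual regression losses can also be settled for every $\lambda$.

\begin{cor}\label{cor:norm}
\begin{enumerate}
\item[(i)] Let $\Y=\R$ and $\ell(t,y)=\psi(t-y)$, where $\psi$ is convex and $\psi(z)\to\infty$ as $|z|\to\infty$. Then $TD(\theta^*,\A)=\delta+\beta$ for every convex $R$.
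\item[(ii)] For the hinge loss and a seminorm $R$, with $\rho=\lambda R(w^*)$,
\[
TD(\theta^*,\A)=\max\Big\{\delta+\beta,\ (1+\beta)\Big(\Big\lfloor\frac\rho{1+\beta}\Big\rfloor+1\Big)\Big\}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:LB} gives the lower bound $\delta+\beta$. Fix $s$ with $\delta(s)=\delta$, and let $n$ be the claimed value. By Proposition~\ref{prop:lift}, the upper bound follows from a rigid profile of size $n$ and load $\rho(s)$.

(i) The function $\psi$ grows at least linearly, so $\psi(z)+\gamma z$ has a minimizer $z_\gamma$ for all small $|\gamma|$. This minimizer is unique for all but countably many $\gamma$. Take $g=(\gamma,\dots,\gamma)$ if $\beta=0$, and $g=(\gamma,\dots,\gamma,-(n-1)\gamma)$ if $\beta=1$. Choose $\gamma>0$ so that every $z_{g_i}$ exists and is unique. Pick any $t\in\R^n$ with $g^\top t=\rho(s)$, and put $y_i=t_i-z_{g_i}$. This is the required profile.

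(ii) A teaching set has $f(0,b)>f(\theta^*)\ge\rho$ for every allowed $b$. If $\beta=0$, then $f(0,0)$ is the number of items, which must therefore exceed $\rho$. If $\beta=1$, then $f(0,1)$ and $f(0,-1)$ are twice the two class sizes, so both class sizes exceed $\rho/2$. This completes the lower bound.

The entries $(1,1,\gamma)$ and $(-1,-1,-\gamma)$ are rigid for $0<\gamma<1$. If $\beta=0$, take $n$ copies of $(1,1,\rho/n)$. If $\beta=1$, take $n_+=\lfloor n/2\rfloor$ copies of $(1,1,\rho/(2n_+))$ and $n_-=\lceil n/2\rceil$ copies of $(-1,-1,-\rho/(2n_-))$.
\end{proof}

Part (i) covers the squared, absolute, Huber, quantile and $\epsilon$-insensitive losses. It remains to compute $\delta$. For $s\in\partial R(w^*)$, consider the face
\[
G_s=\{w:\ R(w)\le R(w^*),\ s^\top w=s^\top w^*\}.
\]

\begin{lemma}\label{lem:face}
If $w^*$ lies in the relative interior of $G_s$ for some $s\in\partial R(w^*)$, then $\delta=1+\dim G_s$.
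\end{lemma}

\begin{proof}
Let $U$ be the span of $G_s-w^*$. Any complement of $U$ in $s^\perp$ is isolating, so $\delta\le1+\dim U$. Conversely, let $s'\in\partial R(w^*)$. For all small $v\in U$ we have $s'^\top v\le R(w^*+v)-R(w^*)\le0$. Hence $U\subseteq s'^\perp$, and every isolating $L\subseteq s'^\perp$ meets $U$ only in $0$. So $\delta(s')\ge1+\dim U$.
\end{proof}

The faces of the standard norm balls are well known. In each case below, $w^*$ lies in the relative interior of the face described.
\begin{itemize}
\item For the $\ell_1$ norm take $s=\sign(w^*)$, with zeros off the support. Then $G_s$ is a simplex with one vertex for each nonzero coordinate, so $\delta=\|w^*\|_0$.
\item For the norm $\sum_J\|w_J\|_2$ over disjoint groups, take $s_J=w^*_J/\|w^*_J\|_2$ on the nonzero groups and $s_J=0$ elsewhere. Again $G_s$ is a simplex, and $\delta$ is the number of nonzero groups.
\item For the $\ell_\infty$ norm let $s$ be the average of the signed unit vectors at the coordinates of largest modulus. Then $G_s$ is a cube, and $\delta=1+|\{j:|w^*_j|<\|w^*\|_\infty\}|$.
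\item For the nuclear norm, let $w^*$ have rank $r$ and compact singular value decomposition $U\Sigma V^\top$, and take $s=UV^\top$. Then $G_s=\{UMV^\top:M\succeq0,\ \operatorname{tr}M=\operatorname{tr}\Sigma\}$, so $\delta=r(r+1)/2$.
\end{itemize}

For example, homogeneous $\ell_1$-regularized logistic regression has teaching dimension
\[
\max\{\|w^*\|_0,\ \lceil\lambda\|w^*\|_1/\tau\rceil\}.
\]
For another example, take the hinge loss and $R=\|\cdot\|_2$, so that $\delta=1$. If $\rho$ is a positive multiple of $1+\beta$, then $T=\rho$, while Corollary~\ref{cor:norm}(ii) gives $TD(\theta^*,\A)=T+1+\beta$. So the general upper bound in Theorem~\ref{thm:main} is sharp, and the exceptional set in (c) can be infinite.

\section{Teaching Only the Decision Boundary}

All positive multiples of $\theta^*$ define the same classifier. Following \cite{LZ}, the teaching dimension of its decision boundary is $\min_{\alpha>0}TD(\alpha\theta^*,\A)$. Liu and Zhu showed that this equals $1+\beta$ for the SVM and logistic regression with $A=I$. For any homogeneous regularizer it is determined by the geometry alone, with no exceptional values of $\lambda$.

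\begin{cor}
Let $R$ be positively homogeneous of degree $p\ge1$. If some profile has positive load, then $\min_{\alpha>0}TD(\alpha\theta^*,\A)=\delta+\beta$. Otherwise the minimum is $\infty$.
\end{cor}

\begin{proof}
Replacing $w^*$ by $\alpha w^*$ multiplies the subgradients by $\alpha^{p-1}$ and leaves the isolating subspaces unchanged. So $\delta$ is unchanged, while every $\rho(s)$ becomes $\rho_\alpha=\lambda p\,\alpha^pR(w^*)$. Both lower bounds follow from Theorem~\ref{thm:LB}. If some profile has positive load, Lemma~\ref{lem:profile}(iii) lets us choose $\alpha$ with $N(\rho_\alpha)=1+\beta$ and $\rho_\alpha\notin E$. Lemma~\ref{lem:profile}(ii) and Proposition~\ref{prop:lift} then give a teaching set of size $\delta+\beta$.
\end{proof}

\section{Related Work}

Teaching dimension was introduced for version-space learners by Goldman and Kearns \cite{GK} and by Shinohara and Miyano \cite{SM}. The closest work to ours is that of Liu and Zhu \cite{LZ}. The setting is theirs, as are the two ideas behind Theorem~\ref{thm:LB}: counting the directions that the data cannot see, and pairing the KKT condition with the target. Our lower bound also keeps the equation for the bias, which accounts for the gap in \eqref{eq:old}. We know of no earlier resolution of that gap. Our main addition is the general converse in section~\ref{sec:UB}. Later work on optimization-based teaching treats kernel perceptrons \cite{Kum} and regularized kernel learners, including the linear kernel \cite{Qian}.

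Related questions arise in data poisoning. Koh, Steinhardt and Liang \cite{Koh} bound the number of \emph{distinct} points that an attack needs. Lu, Kamath and Yu \cite{Lu} find a sharp threshold on the fraction of poisoned data that makes a target stationary for a linear model with a general loss. Their threshold is expressed through the extreme values of $t\,\partial_1\ell(t,y)$. So the fact that $\tau$ governs stationarity for general homogeneous learners is already present in their work. They allow a distribution of poisoned points and do not require a unique minimizer, whereas we count items, require uniqueness and treat the bias exactly.

The geometric term has precedents in inverse problems. Requiring a subspace to be isolating is the null space condition for exact recovery \cite{Cha}. Boyer et al.\ \cite{Boy} bound the dimension of the face that contains an extreme solution in terms of the number of measurements. This is the principle behind the lower bound in Lemma~\ref{lem:face}. For the lasso, the fact that a unique solution has at most $n$ nonzero coordinates is classical; see \cite{Tib}. Fadili, Nghia and Phan \cite{Fad} show that $r(r+1)/2$ measurements are necessary and sufficient to make a given matrix of rank $r$ a strong solution of nuclear norm minimization. We therefore do not claim the individual values of $\delta$ as new. What we show is that this number of items can simultaneously meet the demands of the loss.

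\section{Conclusion}

We have expressed the teaching dimension of convex linear learners through one geometric quantity and one scalar quantity. For quadratic regularizers the formula is exact for every convex loss that is bounded below, and it settles the two cases left open by Liu and Zhu. For an arbitrary convex regularizer it is exact outside a countable set of coefficients.

Some cases remain. At the exceptional coefficients, for pairs of loss and regularizer not covered by Theorem~\ref{thm:main}(a), (b) or Corollary~\ref{cor:norm}, we locate the value only within $1+\beta$. Targets that violate \eqref{eq:target} are classified only for homogeneous quadratic learners. Finally, the lower bounds of \cite{LZ} also apply to smooth nonconvex losses, for which we give no matching construction.

\end{document}
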